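\documentclass[10pt,twocolumn,twoside]{ieeeconf}
\usepackage{amsmath,amssymb,booktabs}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{\bf{Theorem}}[section]
\newtheorem{prop}[theorem]{\bf{Proposition}}
\newtheorem{lemma}[theorem]{\bf{Lemma}}
\newtheorem{remark}[theorem]{\bf{Remark}}
\newenvironment{definition}[1][Definition]{\begin{trivlist}
\item[\hskip \labelsep {\bfseries #1}]}{\end{trivlist}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\Vn}{\bar{\mathcal{V}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\begin{document}

\title{Exact Worst-Case Accuracy of Resilient Bounded Consensus\\ on $k$-Overlapping Networks in Every Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
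\maketitle

\begin{abstract}
We determine how close to the convex hull $\calC$ of their initial states the normal agents of a network can agree in $\R^d$, when the network is too sparse to guarantee agreement inside $\calC$. The network is synchronous, directed and time-varying, and each normal agent has a bounded number of Byzantine neighbors. We measure connectivity by a condition called $k$-overlap, which a complete graph with $N$ agents and $F$ adversaries satisfies if $N>(k+1)F$. For $k\ge2$, we characterize the monotone convex regions in which consensus can be guaranteed on all $k$-overlapping networks. For $2\le k\le d$, we then prove that the best distance from $\calC$ that a deterministic algorithm can guarantee on this class is exactly $\sqrt{(d-k)/(k(d+1))}$ times the circumradius of $\calC$. The lower bound holds even if the agents know the graph. The matching algorithm exchanges large auxiliary messages, and it needs $k$ and bounds on the network size and on the connectivity window. The region that Abbas, Shabbir, Li and Koutsoukos obtain by splitting the state into blocks of size at most $k$ has a worst-case error at least $\sqrt{d+1}$ times larger. We compute that error for every partition, which proves their conjecture with the sharp constant.
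\end{abstract}

\section{Introduction}
\label{sec:Intro}
Suppose that each agent of a network holds a point of $\R^d$, and that some unidentified agents send false information. The other agents, called \emph{normal}, wish to agree on a point of the convex hull $\calC$ of their own initial points. This task arises in robot rendezvous and in distributed computing \cite{park,mendes,vaidya}. It is demanding in high dimensions, because even a complete network needs more than $(d+1)F$ agents to withstand $F$ adversaries \cite{mendes}.

Abbas, Shabbir, Li and Koutsoukos \cite{abbas} proposed to gain resilience by allowing agreement in a larger region $\calB\supseteq\calC$. Their Resilient Bounded Consensus (RBC) algorithm treats blocks of at most $k$ coordinates separately. Their main theorem allows a fraction of adversarial neighbors below $1/(k+1)$, and it places the consensus point in the product of the projections of $\calC$. They conjectured that this product lies within $\sqrt{d/2}$ times the diameter of $\calC$ from $\calC$, and proved this for $d=3$ and for some symmetric point sets.

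Other relaxations have been studied on complete networks. Xiang and Vaidya \cite{xiang} bound the distance from $\calC$ by a multiple of its diameter. Cambus et al.\ \cite{cambus} and Milentijevi\'c and Schmid \cite{ms} replace $\calC$ by an inflated enclosing ball and obtain resilience independent of $d$. These results rely on all-to-all communication. To our knowledge, the best accuracy attainable on incomplete networks in a given dimension has not been determined.

In this paper, we find this accuracy for the class of \emph{$k$-overlapping} networks, defined in Section~\ref{sec:Prelim}. The class contains every fixed network on which RBC with largest block size $k$ always reaches agreement. Our contributions are as follows.
\begin{itemize}
\item For $k\ge2$, we give a necessary and sufficient condition for a compact convex region, depending monotonically on the initial states, to be achievable on all $k$-overlapping networks (Theorems~\ref{thm:suff} and~\ref{thm:nec}). The product region of \cite{abbas} is one instance.
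\item For $2\le k\le d$, we prove that the optimal worst-case distance from $\calC$, in units of its circumradius, is
\begin{equation}
\label{eq:eps}
\varepsilon_{d,k}=\sqrt{\frac{d-k}{k(d+1)}}
\end{equation}
(Theorem~\ref{thm:main}). The key step is a sharp Helly-type theorem in which each set is enlarged in proportion to its own radius. In units of the diameter, we find the optimum within a factor $\sqrt2$, and exactly when $k=d-1$.
\item We compute the worst-case error of the product region for every partition (Theorem~\ref{thm:rbc}). This proves the conjecture of \cite{abbas}. For blocks of size at most $k$, the error is at least $\sqrt{d+1}\,\varepsilon_{d,k}$ circumradii.
\end{itemize}

The gain in accuracy has a cost. Agents running RBC send only their states. Ours send large tables, and they must know $k$ and bounds on the network size and on the connectivity window. Optimality refers to deterministic algorithms and to the worst network in the class, so a particular network may allow better accuracy.

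Section~\ref{sec:Prelim} sets up the model, and Section~\ref{sec:Prior} reviews the results we build on. Section~\ref{sec:Alg} states the problem and the algorithm, which Section~\ref{sec:Analysis} analyzes. Section~\ref{sec:Num} compares the bounds numerically, and Section~\ref{sec:Con} concludes.

\section{Preliminaries}
\label{sec:Prelim}
The network at time $t=0,1,\dots$ is a directed graph $\mathcal G(t)=(\mathcal V,\mathcal E(t))$. The \emph{neighbors} of agent $i$ are $i$ itself and the agents from which it receives messages, and $N_i(t)$ is their number. We write $[m]=\{1,\dots,m\}$. For a compact set $K\subset\R^d$, let $\mu(K)$ be its diameter and $\rho(K)$ its \emph{circumradius}, the radius of the smallest ball containing it. Let $\delta(x,K)$ be the Euclidean distance from $x$ to $K$, and let $\delta(\calB,K)=\max_{x\in\calB}\delta(x,K)$.

\paragraph*{Normal and Adversarial Agents}
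The set of normal agents is $\Vn$, and $|\Vn|\le n$. A normal agent $i$ has a state $x_i(t)\in\R^d$. It knows a bound $F_i(t)<N_i(t)$ on the number of its adversarial neighbors. Adversaries are Byzantine, so they may send arbitrary messages, and different ones to different agents. Communication is synchronous, and an agent replaces a missing or malformed message by its own. Algorithms are deterministic and may use memory and auxiliary messages. We put $X=\{x_i(0):i\in\Vn\}$ and $\calC=\conv(X)$. A network is \emph{fixed} if its edges and the bounds $F_i$ do not depend on $t$.

\paragraph*{Overlapping Networks}
A nonempty set $Z\subseteq\Vn$ is \emph{closed} at time $t$ if every $i\in Z$ has at most $F_i(t)$ neighbors in $\Vn\setminus Z$.

\begin{definition}(\emph{$k$-overlapping network})
A network is $k$-overlapping with window $T$ if any $k$ sets, not necessarily distinct, that are closed throughout the same $T$ consecutive steps have a common agent.
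\end{definition}

For fixed networks we take $T=1$. If moreover $F_i=F$ for all $i$, the definition relates to familiar conditions.
\begin{itemize}
\item A complete graph on $N$ agents is $k$-overlapping if $F\le\lceil N/(k+1)\rceil-1$. There are then more than $kF$ normal agents, and a closed set omits at most $F$ of them.
\item Being $2$-overlapping means that the normal agents form an $(F+1)$-robust graph. This is the standard condition for \emph{scalar} Byzantine consensus \cite{leblanc,vtl}.
\end{itemize}
Bounded time windows were used for scalar consensus in \cite{saldana}.

\section{Bounded Consensus and Helly-Type\\ Results in $\R^d$}
\label{sec:Prior}
We first recall RBC and identify the connectivity that it needs. We then list the geometric results used later.

\subsection{Resilient Bounded Consensus (RBC)}
An \emph{$F$-safe point} of $N$ points lies in the convex hull of every $N-F$ of them. In $\R^k$, a centerpoint is $F$-safe when $N>(k+1)F$ \cite{center}. RBC fixes a partition $P=\{I_1,\dots,I_p\}$ of the coordinates. In each block, each normal agent moves towards a safe point of the values that it receives. If $k=\max_\ell|I_\ell|$ and
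\begin{equation}
\label{eq:degree}
F_i(t)\le\left\lceil\frac{N_i(t)}{k+1}\right\rceil-1,
\end{equation}
then the normal states remain in $\calB_P(X)=\calC^1\times\dots\times\calC^p$, where $\calC^\ell$ is the projection of $\calC$ onto block $\ell$. Theorem~V.1 of \cite{abbas} also asserts agreement whenever the graphs of normal agents are repeatedly reachable. That hypothesis has to be strengthened.

\begin{prop}
\label{prop:rbc}
Consider a fixed network satisfying \eqref{eq:degree}. If RBC with largest block size $k$ reaches agreement for all initial states and all adversarial behaviors, then the network is $(k+1)$-overlapping.
\end{prop}
\begin{proof}
Suppose that the closed sets $Z_0,\dots,Z_k$ have no common agent. Work in a block of size $k$. Let $\beta_0,\dots,\beta_k$ be barycentric coordinates on $\R^k$, and let $H_l=\{y:\beta_l(y)<1/(2k+2)\}$. A normal agent $i$ lies in at most $k$ of the $Z_l$, so the open set $O_i=\bigcap_{l:\,i\in Z_l}H_l$ is nonempty. Start $i$ in $O_i$, and let the adversaries send it only points of $O_i$.

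If all agents of $Z_l$ are in $H_l$, then each $i\in Z_l$ receives at most $F_i$ values outside $H_l$. Its safe point and its next state are therefore in $H_l$. Hence agents $i_l\in Z_l$ satisfy $\sum_l\beta_l(x_{i_l}(t))<1/2$ for all $t$. Agreement would make this sum tend to $1$.
\end{proof}

For example, two large cliques joined by one undirected edge, with $F_i=1$, are repeatedly reachable but not $2$-overlapping. The proposition also shows that, on fixed networks, our hypothesis of $k$-overlap asks for less than RBC needs.

\subsection{Helly-Type Results}
We use two classical theorems \cite{dgk}. By \emph{Helly's theorem}, finitely many convex sets in $\R^d$ have a common point if every $d+1$ or fewer of them do. By \emph{Jung's theorem}, a compact set $K$ of affine dimension at most $q$ satisfies $\rho(K)\le\sqrt{q/(2q+2)}\,\mu(K)$. We also use a result of Adiprasito, B\'ar\'any, Mustafa and Terpai.

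\begin{prop}\emph{(\cite[Theorem 5.1]{abmt})}
\label{prop:abmt}
Let $K_1,\dots,K_m$ be convex sets in a Euclidean space, and let $1\le k<m$. Suppose that some ball of radius $R$ meets the intersection of every $k$ of them. Then some point is within distance $R\sqrt{\frac{m-k}{k(m-1)}}$ of every $K_j$.
\end{prop}

The radius $R$ here is common to all the sets. We will need an error proportional to the radius of each individual set, because an agent does not know which set is $\calC$. For balls, a dimension-free statement of that kind is proved in \cite{ms}.

Finally, let $h_Q(u)=\max_{y\in Q}\ip{u}{y}$, and let $\nu$ be the uniform probability measure on the unit sphere. The \emph{Steiner point} $\operatorname{st}(Q)=d\int h_Q(u)\,u\,\mathrm d\nu(u)$ of a nonempty compact convex set $Q\subset\R^d$ belongs to $Q$ \cite{schneider}.

\section{Achievable Regions and\\ Candidate Elimination Consensus}
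\label{sec:Alg}
A product of projections is only one way to enlarge $\calC$. We now ask \emph{which regions can be guaranteed on $k$-overlapping networks, and which of them stays closest to $\calC$?}

\subsection{Region Rules}
\begin{definition}(\emph{Region rule})
A region rule assigns to each nonempty finite $Y\subset\R^d$ a compact convex set $\calB(Y)\supseteq Y$, with $\calB(Y)\subseteq\calB(Y')$ whenever $Y\subseteq Y'$. An algorithm \emph{achieves} $\calB$ on a network if, for all initial states and adversarial behaviors, all normal agents $i,j$ satisfy $x_i(t)\in\calB(X)$ for every $t$ and $\norm{x_i(t)-x_j(t)}\to0$.
\end{definition}

This is the resilient bounded consensus problem of \cite{abbas}, with the dependence of the region on $X$ made explicit.

\begin{definition}(\emph{Compatibility})
A region rule $\calB$ is $k$-compatible if $\bigcap_{j=1}^m\calB(Y_j)\ne\emptyset$ for all finite sets $Y_1,\dots,Y_m$ of which every $k+1$ or fewer share an element.
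\end{definition}

For instance, Helly's theorem in each block shows that $\calB_P$ is $k$-compatible if all blocks have size at most $k$. The idea of describing solvable validity requirements by an intersection condition appears in Civit et al.\ \cite{civit}, for exact agreement on complete networks.

\subsection{Candidate Elimination Consensus Algorithm}
The agents treat every finite set $Y\subset\R^d$ as a candidate for $X$. Agent $i$ keeps a score $z_i(t,Y)\in[0,1]$, where a score of $1$ rules the candidate out. Initially, $z_i(0,Y)=0$ if $x_i(0)\in Y$, and $z_i(0,Y)=1$ otherwise.

At time $t$, agent $i$ holds $N_i(t)$ scores for $Y$, one from each neighbor. Let $z_i^+(t,Y)$ be the maximum of its own score and the $(F_i(t)+1)$-th largest of these. Let $z_i^-(t,Y)$ be the minimum of its own score and the $(F_i(t)+1)$-th smallest.

A score function $z$ determines a point as follows. For $0<s<1/2$, let $\calF_s(z)$ consist of the finite sets $Y$ such that
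\begin{enumerate}
\item[(i)] $z(Y)\le s$, and
\item[(ii)] $Y\cap Y_1\cap\dots\cap Y_k\ne\emptyset$ whenever $z(Y_l)\le1-s$ for all $l\in[k]$.
\end{enumerate}
Define
\begin{equation}
\label{eq:Phi}
Q_s(z)=\!\!\bigcap_{Y\in\calF_s(z)}\!\!\calB(Y),\quad
\Phi(z)=2\!\int_0^{1/2}\!\!\operatorname{st}(Q_s(z))\,\mathrm ds.
\end{equation}
Algorithm~\ref{algo} gives the \emph{Candidate Elimination Consensus (CEC)} procedure.

\begin{algorithm}[ht]
\caption{CEC for a Normal Agent $i$}
\label{algo}
\begin{algorithmic}[1]
\State \textbf{Given} $\calB$, $k$, $n$, $T$. Set $\tau=knT$.
\For{$t=0,1,2,\dots$}
\State Send $z_i(t,\cdot)$ and compute $z_i^+(t,\cdot)$, $z_i^-(t,\cdot)$.
\If{$t<\tau$}
\State $x_i(t)=x_i(0)$ and $z_i(t+1,\cdot)=z_i^+(t,\cdot)$.
\Else
\State $x_i(t)=\Phi(z_i(t,\cdot))$.
\State $z_i(t+1,\cdot)=\frac12\big(z_i^+(t,\cdot)+z_i^-(t,\cdot)\big)$.\label{line:mid}
\EndIf
\EndFor
\end{algorithmic}
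\end{algorithm}

Every message is finite. It consists of a finite set $U\subset\R^d$ and a table of scores on the subsets of $U$, read as $z(Y)=z(Y\cap U)$. The updates preserve this form, with $U$ replaced by the union of the received sets. If $Y\in\calF_s(z)$, then $Y\cap U\in\calF_s(z)$, so by monotonicity only subsets of $U$ matter in \eqref{eq:Phi}. Also $Q_s(z)$ is piecewise constant in $s$, so the integral is a finite convex combination.

The first phase is the certified propagation rule of Koo \cite{koo}, applied to each candidate. The second is a trimmed scalar update, and we analyze it by the method of \cite{leblanc,vtl}. Agreement on a set instead of a point was studied in \cite{tv}. The map $\Phi$ is similar in spirit to the functional Steiner point of \cite{sellke}.

\section{Analysis of the Candidate Elimination Consensus Algorithm}
\label{sec:Analysis}
We first show that CEC achieves every $k$-compatible rule and that no algorithm achieves any other rule. We then turn to accuracy.

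Call a sequence of sets $Z(t)\subseteq\Vn$ \emph{eroding} if every $i\in Z(t+1)$ belongs to $Z(t)$ and has at most $F_i(t)$ neighbors in $\Vn\setminus Z(t)$ at time $t$.

\begin{lemma}
\label{lem:erode}
In a $k$-overlapping network with window $T$, let $Z_1(t),\dots,Z_k(t)$ be eroding sequences for $t_0\le t\le t_0+\tau$. If every $Z_l(t_0+\tau)$ is nonempty, then $\bigcap_lZ_l(t_0)\ne\emptyset$.
\end{lemma}
\begin{proof}
The sum $\sum_l|Z_l(t)|$ is nonincreasing and lies between $k$ and $kn$, so it drops fewer than $kn$ times. Divide the $\tau$ steps into $kn$ windows of length $T$. In one of these windows no set changes. All $k$ sets are closed throughout that window, so they have a common agent. This agent belongs to every $Z_l(t_0)$.
\end{proof}

\begin{theorem}
\label{thm:suff}
Let $k\ge2$, and let $\calB$ be a $k$-compatible region rule. On every $k$-overlapping network with window $T$ and at most $n$ normal agents, Algorithm~\ref{algo} keeps the normal states in $\calB(X)$ at all times, and they converge to a common point.
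\end{theorem}
\begin{proof}
Fix a candidate $Y$, and let $J(t,Y)$ be the smallest interval containing its normal scores at time $t$. Any $F_i(t)+1$ neighbors of $i$ include a normal one, so $z_i^\pm(t,Y)\in J(t,Y)$. Hence $J(t+1,Y)\subseteq J(t,Y)$. In particular, $z_i(t,X)=0$ for all normal $i$ and all $t$.

\emph{Step 1: Safety.} Let $z=z_i(t,\cdot)$ with $i$ normal and $t\ge\tau$, and let $0<s<1/2$. We claim that $X\in\calF_s(z)$. Condition (i) holds because $z(X)=0$. For (ii), suppose that $z(Y_l)\le1-s$ for $l\in[k]$, and put
$$Z_l(t')=\{j\in\Vn:z_j(t',Y_l)<1\},\qquad 0\le t'\le\tau.$$
The update of the first phase makes these sequences eroding. They are nonempty at time $\tau$, because $J(t,Y_l)\subseteq J(\tau,Y_l)$. By Lemma~\ref{lem:erode}, some normal agent $j$ lies in every $Z_l(0)$. Thus $x_j(0)\in X\cap Y_1\cap\dots\cap Y_k$, which proves the claim.

Since $s<1-s$, conditions (i) and (ii) imply that any $k+1$ members of $\calF_s(z)$ share an element. Compatibility and compactness give $Q_s(z)\ne\emptyset$, and the claim gives $Q_s(z)\subseteq\calB(X)$. So $\Phi(z)$ is defined, and it lies in the convex set $\calB(X)$.

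\emph{Step 2: The scores converge uniformly.} Let $t_0\ge\tau$ and $J(t_0,Y)=[a,b]$ with $w=b-a>0$. For $t=t_0+q$, put
\begin{align*}
Z_1(t)&=\{i\in\Vn:z_i(t,Y)<a+2^{-q-1}w\},\\
Z_2(t)&=\{i\in\Vn:z_i(t,Y)>b-2^{-q-1}w\}.
\end{align*}
Suppose that a normal agent $i$ is outside $Z_1(t)$, or has more than $F_i(t)$ normal neighbors outside it. Then $z_i^+(t,Y)\ge a+2^{-q-1}w$ and $z_i^-(t,Y)\ge a$, so $i\notin Z_1(t+1)$. Hence $Z_1$ is eroding, and by symmetry so is $Z_2$.

The two sets are disjoint at $t_0$. By Lemma~\ref{lem:erode}, with $Z_2$ repeated $k-1$ times, one of them is empty at $t_0+\tau$. So the length of $J(t,Y)$ is multiplied by at most $\theta=1-2^{-\tau-1}$ every $\tau$ steps. For normal $i,j$ and $t,t'\ge(q+1)\tau$, it follows that
\begin{equation}
\label{eq:unif}
\sup_Y|z_i(t,Y)-z_j(t',Y)|\le\theta^q.
\end{equation}

\emph{Step 3: The states converge.} Let $z,z'$ be score functions of normal agents at times at least $\tau$, with $\sup_Y|z(Y)-z'(Y)|\le\eta<1/2$. Conditions (i) and (ii) give $\calF_s(z)\subseteq\calF_{s+\eta}(z')$ for $0<s<1/2-\eta$. Hence $Q_{s+\eta}(z')\subseteq Q_s(z)$.

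Fix a unit vector $u$, and write $f(s)=h_{Q_s(z)}(u)$ and $g(s)=h_{Q_s(z')}(u)$. Then $g(s+\eta)\le f(s)$. By Step 1, both functions take values in one interval of length $\Delta=\mu(\calB(X))$. Therefore
$$\int_0^{1/2}(g-f)\le\int_0^\eta g-\int_{1/2-\eta}^{1/2}f\le\eta\Delta.$$
The same bound holds with $f$ and $g$ exchanged. Integrating over $u$ gives $\norm{\Phi(z)-\Phi(z')}\le2d\Delta\eta$. By \eqref{eq:unif}, the normal states form Cauchy sequences with a common limit.
\end{proof}

The converse holds already for fixed graphs that the agents know completely.

\begin{theorem}
\label{thm:nec}
Let $k\ge2$ and $F\ge1$, and let $\calB$ be a region rule that is not $k$-compatible. There is a fixed graph, with $F_i=F$ and \eqref{eq:degree} satisfied at every agent, that has the following property. Every algorithm, even one designed for this graph, fails to achieve $\calB$ for some placement of adversaries under which the network is $k$-overlapping.
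\end{theorem}
\begin{proof}
Take $Y_1,\dots,Y_m$, every $k+1$ of which share an element, with $\bigcap_j\calB(Y_j)=\emptyset$. Then $m\ge k+2$. Call a $(k+1)$-element subset $S$ of $[m]$ a \emph{label}, and choose $y_S\in\bigcap_{j\in S}Y_j$. Write $S-a+b$ for $(S\setminus\{a\})\cup\{b\}$.

\emph{The graph.} Each label $S$ has a cluster $V_S$ of agents with initial state $y_S$. For every map $g:S\to[m]\setminus S$, the cluster contains $(k+1)F+1$ agents of \emph{type} $g$. The neighbors of such an agent are all of $V_S$ and, for each $a\in S$, exactly $F$ agents of $V_{S-a+g(a)}$. Thus \eqref{eq:degree} holds.

In \emph{scenario} $j\in[m]$, the clusters with $j\in S$ are normal and the others are adversarial. Each normal agent then has exactly $F$ adversarial neighbors, namely those given by $a=j$.

\emph{Every scenario is $k$-overlapping.} Fix $j$. For a closed set $Z$, let $\calS(Z)$ be the set of labels whose clusters meet $Z$. If $S\in\calS(Z)$, then $|V_S\setminus Z|\le F$, so $Z$ contains agents of $V_S$ of every type. Say that $Z$ \emph{blocks} an element $a\in S\setminus\{j\}$ at $S$ if $S-a+b\notin\calS(Z)$ for some $b\notin S$.

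The set $Z$ blocks at most one element at $S$. Suppose instead that it blocks $a\ne a'$, with witnesses $b,b'$. Take an agent of $Z\cap V_S$ whose type has $g(a)=b$ and $g(a')=b'$. This agent has at least $2F$ normal neighbors outside $Z$, which contradicts closedness.

Now let $Z_1,\dots,Z_k$ be closed. We show by induction on $q\le k$ that $\calS(Z_1),\dots,\calS(Z_q)$ share a label. Let $S$ be shared by the first $q<k$ of them, and choose $S'\in\calS(Z_{q+1})$ with $|S'\setminus S|$ minimal. If $S'=S$, we are done. Otherwise $Z_{q+1}$ blocks every $c\in S'\setminus S$ at $S'$, since an unblocked $c$ could be exchanged for an element of $S\setminus S'$. Hence $S'=S-a+c$ for some $a$ and $c$, and $c$ is the only element that $Z_{q+1}$ blocks at $S'$.

Among the $k$ elements of $S\setminus\{j\}$, some $b$ is blocked at $S$ by none of $Z_1,\dots,Z_q$. So $S''=S-b+c$ lies in $\calS(Z_1),\dots,\calS(Z_q)$. If $b=a$, then $S''=S'$. If $b\ne a$, then $S''=S'-b+a$, and $b\ne c$ is not blocked by $Z_{q+1}$ at $S'$. In both cases $S''\in\calS(Z_{q+1})$, which completes the induction.

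Thus some cluster meets all of $Z_1,\dots,Z_k$. It has more than $kF$ agents, and each $Z_l$ omits at most $F$ of them. So the $k$ sets have a common agent.

\emph{Failure.} Let the adversaries run the algorithm faithfully from the states $y_S$. All $m$ scenarios then produce the same execution. Suppose that the algorithm achieves $\calB$ in each of them. Every agent is normal in some scenario, so all states are bounded. Pass to a sequence of times along which they all converge. The normal agents of scenario $j$ have a common limit in $\calB(Y_j)$. Any two scenarios share a normal agent, so these $m$ limits coincide. This contradicts $\bigcap_j\calB(Y_j)=\emptyset$.
\end{proof}

\subsection{Accuracy of the Candidate Elimination Algorithm}
Theorems~\ref{thm:suff} and~\ref{thm:nec} reduce optimal accuracy to a question in geometry. For $2\le k\le d$, define
\begin{align*}
r(Y)&=\min\Big\{\rho(Y),\ \sqrt{\tfrac{d-1}{2d}}\,\mu(Y)\Big\},\\
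\calB^*(Y)&=\{x:\delta(x,\conv Y)\le\varepsilon_{d,k}\,r(Y)\}.
\end{align*}
Then $\calB^*$ is a region rule. By Jung's theorem, the orthogonal projection of $Y$ onto any subspace of dimension at most $d-1$ lies in a ball of radius $r(Y)$.

\begin{theorem}
\label{thm:helly}
For $2\le k\le d$, the rule $\calB^*$ is $k$-compatible.
\end{theorem}

The proof surrounds a hypothetical gap by half-spaces and bounds the radius of each set from below using the other half-spaces. This passage to one facet at a time is modeled on the treatment of simplices in \cite{abmt}.

\begin{proof}
Suppose not, and take a minimal family $Y_1,\dots,Y_m$ violating compatibility. Then $m\ge k+2$, and $m\le d+1$ by Helly's theorem. Write $r_j=r(Y_j)$.

Place the origin at a minimizer of $\sum_j\delta(x,\calB^*(Y_j))^2$, and let $v_j$ be the point of $\calB^*(Y_j)$ nearest to the origin. The gradient vanishes at the minimizer, so $\sum_jv_j=0$. Also $\ip{v_j}{y}\ge\norm{v_j}^2$ for all $y\in\calB^*(Y_j)$. Not all $v_j$ vanish, and summing these inequalities shows that the regions with $v_j\ne0$ already have no common point. By minimality, every $v_j$ is nonzero.

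Put $u_j=v_j/\norm{v_j}$, $\lambda_j=\norm{v_j}/\sum_l\norm{v_l}$ and $a_j=\min_{y\in Y_j}\ip{u_j}{y}$. Then $\sum_j\lambda_j=1$ and $\sum_j\lambda_ju_j=0$. For $y\in Y_j$ we have $y-\varepsilon_{d,k}r_ju_j\in\calB^*(Y_j)$, so $a_j>\varepsilon_{d,k}r_j$. Hence
\begin{equation}
\label{eq:A}
A:=\sum_j\lambda_ja_j>\varepsilon_{d,k}\sum_j\lambda_jr_j\ge0.
\end{equation}

Fix $i$, and let $\kappa=\lambda_i/(1-\lambda_i)$. For $j\ne i$, put
$$w_j=\lambda_j(u_j+\kappa u_i),\qquad b_j=\lambda_j(a_j+\kappa a_i).$$
Then $\sum_{j\ne i}w_j=0$ and $\sum_{j\ne i}b_j=A$. In particular, the span $W$ of the $w_j$ has dimension at most $m-2\le d-1$.

Let $H_j=\{y\in W:\ip{w_j}{y}\ge b_j\}$. Orthogonal projection onto $W$ maps $Y_i\cap Y_j$ into $H_j$, and it maps $Y_i$ into a ball of radius $r_i$. Since $Y_i$ shares an element with any $k$ of the other sets, this ball meets the intersection of every $k$ of the $m-1$ sets $H_j$. By Proposition~\ref{prop:abmt}, some $y^*\in W$ is within $\gamma r_i$ of every $H_j$, where
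$$\gamma=\sqrt{\frac{m-1-k}{k(m-2)}}.$$
Thus $b_j\le\ip{w_j}{y^*}+\gamma r_i\norm{w_j}$. Summing over $j\ne i$ gives $A\le\gamma r_i\sum_{j\ne i}\norm{w_j}$.

By the Cauchy--Schwarz inequality and the identity $\sum_{j\ne i}\lambda_j\ip{u_j}{u_i}=-\lambda_i$,
\begin{align*}
\Big(\sum_{j\ne i}\norm{w_j}\Big)^2&\le(1-\lambda_i)\sum_{j\ne i}\lambda_j\norm{u_j+\kappa u_i}^2\\
&=(1-\lambda_i)\big[(1-\lambda_i)(1+\kappa^2)-2\kappa\lambda_i\big]\\
&=1-2\lambda_i.
\end{align*}
As $A>0$, we obtain $\lambda_i<1/2$ and $\gamma r_i\ge A(1-2\lambda_i)^{-1/2}$ for every $i$.

The function $(1-2\lambda)^{-1/2}$ is convex and increasing on $[0,1/2)$, and $\sum_i\lambda_i^2\ge1/m$. Jensen's inequality therefore gives
$$\gamma\sum_i\lambda_ir_i\ge\frac{A}{\sqrt{1-2\sum_i\lambda_i^2}}\ge A\sqrt{\frac{m}{m-2}}.$$
Since $m\le d+1$, it follows that
$$A\le\sqrt{\frac{m-1-k}{km}}\,\sum_i\lambda_ir_i\le\varepsilon_{d,k}\sum_i\lambda_ir_i,$$
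which contradicts \eqref{eq:A}.
\end{proof}

We can now state the main result.

\begin{theorem}
\label{thm:main}
Let $2\le k\le d$, and consider a $k$-overlapping network with window $T$ and at most $n$ normal agents. Under Algorithm~\ref{algo} with the rule $\calB^*$, the normal agents converge to a common point, and at all times
\begin{align}
\delta(x_i(t),\calC)&\le\sqrt{\frac{d-k}{k(d+1)}}\;\rho(\calC),\label{eq:rad}\\
\delta(x_i(t),\calC)&\le\sqrt{\frac{(d-k)(d-1)}{2kd(d+1)}}\;\mu(\calC).\label{eq:diam}
\end{align}
No algorithm that reaches agreement on all fixed $k$-overlapping networks satisfies \eqref{eq:rad} on all of them with a smaller constant, even if it is given the graph. For $k<d$, no such algorithm satisfies \eqref{eq:diam} with a constant below
\begin{equation}
\label{eq:low}
\frac{d-k}{\sqrt{2d(d+1)\min\{k,d-k\}}}.
\end{equation}
\end{theorem}
\begin{proof}
The guarantees follow from Theorems~\ref{thm:suff} and~\ref{thm:helly}. For the lower bounds we may assume $k<d$. Identify $\R^d$ with the hyperplane $\Pi=\{y\in\R^{d+1}:\sum_ly_l=k+1\}$. For $j\in[d+1]$, let $Y_j$ consist of the $0/1$ vectors in $\Pi$ with $y_j=1$. Any $k+1$ of these sets share an element.

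Every point of $Y_j$ is at distance $\sqrt{k(d-k)/d}$ from the centroid of $Y_j$. Two points of $Y_j$ differ in at most $2\min\{k,d-k\}$ coordinates. Thus
$$\rho(Y_j)^2\le\frac{k(d-k)}{d},\qquad\mu(Y_j)^2\le2\min\{k,d-k\}.$$

Every $x\in\Pi$ has a coordinate $x_j\le(k+1)/(d+1)$. On $\Pi$, the function $y\mapsto y_j$ has Lipschitz constant $\sqrt{d/(d+1)}$, and it equals $1$ on $\conv Y_j$. Hence
$$\delta(x,\conv Y_j)\ge\frac{d-k}{\sqrt{d(d+1)}}.$$
The right side is at least $\varepsilon_{d,k}\,\rho(Y_j)$. It is also at least \eqref{eq:low} times $\mu(Y_j)$. So the rule that enlarges $\conv Y$ by a smaller multiple of $\rho(Y)$, or of $\mu(Y)$, is not $k$-compatible, and Theorem~\ref{thm:nec} applies.
\end{proof}

The ratio of the constant in \eqref{eq:diam} to \eqref{eq:low} is $\sqrt{(d-1)/\max\{k,d-k\}}$. It is less than $\sqrt2$, and it equals $1$ when $k=d-1$.

\subsection{Accuracy of the Product Region}
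To compare CEC with RBC, we need the exact worst-case error of $\calB_P$.

\begin{theorem}
\label{thm:rbc}
For every partition $P$ into $p\ge2$ blocks,
$$\delta(\calB_P(X),\calC)\le\min\Big\{\sqrt{p-1}\,\rho(\calC),\ \frac{p-1}{\sqrt{2p}}\,\mu(\calC)\Big\}.$$
For every such $P$, some set $X$ of $p$ points attains both bounds.
\end{theorem}
\begin{proof}
Place the origin at a point of $\calB_P(X)$ at distance $\delta>0$ from $\calC$. There is a unit vector $u$ with $\ip{u}{y}\ge\delta$ on $\calC$. For each $\ell$, there is a point $y_\ell\in\calC$ whose coordinates in $I_\ell$ vanish.

Let $u^\ell\in\R^d$ agree with $u$ on $I_\ell$ and vanish elsewhere. Put $\alpha_\ell=\norm{u^\ell}^2$ and $w_\ell=\alpha_\ell u-u^\ell$. Then $\sum_\ell\alpha_\ell=1$ and $\sum_\ell w_\ell=0$. Moreover, $\norm{w_\ell}^2=\alpha_\ell(1-\alpha_\ell)$ and $\ip{w_\ell}{y_\ell}\ge\alpha_\ell\delta$.

Let $c$ and $R$ be the center and radius of the smallest ball containing $y_1,\dots,y_p$. By the Cauchy--Schwarz inequality,
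$$\delta\le\sum_\ell\ip{w_\ell}{y_\ell-c}\le R\sum_\ell\sqrt{\alpha_\ell(1-\alpha_\ell)}\le R\sqrt{p-1}.$$
We have $R\le\rho(\calC)$, and Jung's theorem gives $R\le\sqrt{(p-1)/(2p)}\,\mu(\calC)$. This proves both bounds.

For equality, let $X$ contain one standard basis vector from each block. Then $\rho(\calC)=\sqrt{(p-1)/p}$ and $\mu(\calC)=\sqrt2$. The sum of these vectors lies in $\calB_P(X)$, at distance $(p-1)/\sqrt p$ from $\calC$.
\end{proof}

For $p=d$ the constant is $(d-1)/\sqrt{2d}<\sqrt{d/2}$. This proves the conjecture of \cite{abbas}, and it shows that the value found there for symmetric point sets is the worst case.

If the blocks have size at most $k<d$, then $p\ge d/k$, and so
$$\sqrt{p-1}\ge\sqrt{\frac{d-k}{k}}=\sqrt{d+1}\;\varepsilon_{d,k}.$$
The worst-case error of the product region, relative to $\rho(\calC)$, is therefore at least $\sqrt{d+1}$ times the optimum.

\subsection{Message Length}
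The tables of Algorithm~\ref{algo} can grow with time, and adversaries can inflate them. An arbitrarily small loss of accuracy removes this growth, although the messages remain very large.

\begin{prop}
\label{prop:msg}
Under the hypotheses of Theorem~\ref{thm:main}, for every $\eta>0$ there is an algorithm under which the normal agents converge to a common point and always satisfy $\delta(x_i(t),\calC)\le\varepsilon_{d,k}r(X)+\eta\mu(\calC)$. The number of reals in each of its messages depends only on $d$ and $\eta$.
\end{prop}
\begin{proof}
Let $L\ge1$, and let $D=\sqrt d\,\mu(\calC)$, which bounds the diameter of the bounding box of $X$. Fix in advance a finite $(1/L)$-net $U$ inside the ball of radius $L$ about the origin. By Step 2 of the proof of Theorem~\ref{thm:suff}, the update in line~\ref{line:mid} divides the width of any scalar range by at least $L^2$ within a known number $t_1$ of steps.

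The agents run this update on each coordinate, starting from $x_i(0)$. This gives points $c_i(t)\to c$ in the bounding box. From time $t_1$, they also run it on $\sigma_i(t_1)=\norm{x_i(0)-c_i(t_1)}\in[0,D]$, which gives $\sigma_i(t)\to\sigma$. We have $\norm{c_i(t)-c}\le D/L^2$ for $t\ge t_1$, and $|\sigma_i(t)-\sigma|\le D/L^2$ for $t\ge2t_1$. Since $\sigma\ge\min_i\sigma_i(t_1)$, also $\delta(c,\calC)\le\sigma+D/L^2$.

Agent $i$ stays at $x_i(0)$ before time $2t_1$. At that time it finds the point $\pi_i$ nearest to $x_i(0)$ in the ball with center $c_i$ and radius $L\sigma_i$. It picks $y_i\in U$ with $\norm{c_i+\sigma_iy_i-\pi_i}\le\sigma_i/L$. The agents then run CEC for $\calB^*$ from the points $y_i$, with tables indexed by the subsets of $U$. If $y_i(t)$ is the resulting state, agent $i$ sets $x_i(t)=c_i(t)+\sigma_i(t)y_i(t)$. These states have a common limit, and a message contains at most $d+1+2^{|U|}$ reals.

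If $\pi_i\ne x_i(0)$, then $\sigma_i<D/L$ at time $2t_1$, and $\pi_i$ lies between $x_i(0)$ and $c_i$. In that case $\delta(\pi_i,\calC)\le\delta(c_i,\calC)\le4D/L$. In all cases $\norm{c+\sigma y_i-\pi_i}\le3D/L$. So the set $\tilde X=\{c+\sigma y_i:i\in\Vn\}$ lies within $7D/L$ of $\calC$, and $r(\tilde X)\le r(X)+10D/L$.

The rule $\calB^*$ commutes with translation and scaling, so $c+\sigma y_i(t)\in\calB^*(\tilde X)$. Since $\norm{y_i(t)}\le2L$, this point is within $3D/L$ of $x_i(t)$. Therefore $\delta(x_i(t),\calC)\le\varepsilon_{d,k}r(X)+20D/L$, and it suffices to take $L\ge20\sqrt d/\eta$.
\end{proof}

\begin{remark}
The safety of Algorithm~\ref{algo} relies on the overlap assumption, whereas that of RBC does not. To remove this dependence, delete condition (ii), take $\tau=(k+1)nT$, and let an agent use $x_i(0)$ whenever some $Q_s$ is empty. Then $X\in\calF_s$ always, so safety holds on every network. On a $(k+1)$-overlapping network, Lemma~\ref{lem:erode} shows that any $k+1$ members of $\calF_s$ share an element. No $Q_s$ is then empty, and Steps 2 and 3 give convergence as before. By Proposition~\ref{prop:rbc}, RBC with largest block size $k$ needs this much connectivity on a fixed network.
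\end{remark}

\section{Numerical Illustration}
\label{sec:Num}
The numbers in this section are evaluations of the formulas above, not simulations. The example in \cite{abbas} is a complete network of $20$ agents in $\R^3$, of which $6$ are adversarial. It is $2$-overlapping because $20>3\cdot6$. The guarantee reported there is $\sqrt{3/2}\,\mu(\calC)\approx1.9$.

Theorem~\ref{thm:rbc} lowers this to $2\mu(\calC)/\sqrt6\approx1.27$ for the bounding box, and to $\mu(\calC)/2\approx0.78$ for blocks of sizes two and one. CEC guarantees $\mu(\calC)/\sqrt{24}\approx0.32$, which is one sixth of the original bound. By \eqref{eq:low}, the constant $1/\sqrt{24}$ is optimal over $2$-overlapping networks in $\R^3$. Table~\ref{tab} lists further cases.

\begin{table}[ht]
\centering
\caption{Worst-case error of the best product region with blocks of size at most $k$, and of CEC.}
\label{tab}
\small
\setlength{\tabcolsep}{4pt}
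\begin{tabular}{cccccc}
\toprule
&\multicolumn{2}{c}{Units of $\rho(\calC)$}&\multicolumn{3}{c}{Units of $\mu(\calC)$}\\
\cmidrule(lr){2-3}\cmidrule(lr){4-6}
$(d,k)$&Product&CEC&Product&CEC&Bound \eqref{eq:low}\\
\midrule
$(3,2)$&1&0.354&0.500&0.204&0.204\\
$(10,2)$&2&0.603&1.265&0.405&0.381\\
$(10,5)$&1&0.302&0.500&0.202&0.151\\
$(10,9)$&1&0.101&0.500&0.067&0.067\\
$(100,10)$&3&0.299&2.012&0.210&0.200\\
\bottomrule
\end{tabular}
\end{table}

The rows with $d=10$ show a qualitative difference. The worst-case error of a product region does not improve as $k$ grows from $d/2$ to $d-1$, since two blocks are needed throughout. The optimal error decreases with every increase in $k$.

\section{Conclusion}
\label{sec:Con}
For $k\ge2$, a region rule can be achieved on all $k$-overlapping networks exactly when it is $k$-compatible, provided that agents may exchange auxiliary messages and know $k$, $n$ and $T$. Together with a sharp Helly-type theorem, this gives the optimal worst-case error $\sqrt{(d-k)/(k(d+1))}\,\rho(\calC)$ for all $2\le k\le d$. Product regions with blocks of size at most $k$ lose a factor of at least $\sqrt{d+1}$, and their exact error settles the conjecture of \cite{abbas}. We leave two questions open. The first is the exact constant relative to the diameter for $2\le k\le d-2$, which we determined within a factor $\sqrt2$. The second is how closely the optimum can be approached with messages and computation polynomial in $d$.

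\end{document}
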